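# Exact solution of the Bernoulli matching model for sequences related by duplications and deletions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the Bernoulli matching model of sequence alignment for two related sequences: an ancestor of length $n$ and a descendant produced by a linear birth–death process of duplications and deletions. Homologous letters match, and all other pairs match independently with probability $p$. When the mean length ratio lies between $p$ and $1/p$, the length $L_n$ of the longest common subsequence satisfies $\mathbb E z^{L_n}\sim C(z)\Lambda(z)^n$ for all real $z$ above some $z_0<1$, with explicit rational functions $C$ and $\Lambda$. We obtain the score per letter, the constant correction to the mean, the Gaussian fluctuations, the upper large deviations and the limiting fidelity of the optimal alignment. The score per letter is also found for models with substitutions and insertions whose parameters satisfy one algebraic relation. The solution comes from an exclusion process with a randomly moving blockage, whose stationary state is a product measure.

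## 1. Introduction

Two biological sequences are aligned in order to learn whether they are related and, if so, which of their letters correspond. The simplest score is the length of the longest common subsequence (LCS). For prefixes of lengths $X$ and $Y$ it obeys

$$L_{X,Y}=\max[L_{X-1,Y},\,L_{X,Y-1},\,L_{X-1,Y-1}+\eta_{X,Y}] \tag{1}$$

with zero boundary values, where $\eta_{i,j}\in\{0,1\}$ records a match. Equivalently, $L_{X,Y}$ is the length of the longest *chain* of matches, strictly increasing in both coordinates. In the Bernoulli matching (BM) model [1] the $\eta_{i,j}$ are independent with mean $p\in(0,1)$.

That model describes *unrelated* sequences, and it is well understood. Seppäläinen [2] proved that $L_{\lfloor mn\rfloor,n}/n$ tends to

$$\gamma_0=\frac{2\sqrt{pm}-p(1+m)}{1-p}\qquad\text{if } p<m<1/p, \tag{2}$$

and to $\min(1,m)$ otherwise. Majumdar and Nechaev [3] found Tracy–Widom fluctuations. Priezzhev and Schütz [4] obtained the distribution for finite lengths from the totally asymmetric exclusion process (TASEP) with backward sequential update.

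For *related* sequences, evolution leaves a random path of true matches among the chance ones. Hwa and Lässig [5] described the detection of this path as a localization problem, with the fidelity of the optimal alignment as order parameter. Their scaling theory was developed in [6], and alignment accuracy was studied by simulation and approximation in [7]. Lember, Matzinger and Vollmer [8] bounded the spread of the optimal alignments of sufficiently related words. To our knowledge, neither the score nor the fidelity has been computed exactly in a model where true and chance matches compete.

The obstacle is that the path acts on the TASEP as a blockage. A straight path gives the slow bond problem [9]. In continuous time, a slow bond is known to lower the current [10] and to produce a limiting stationary state [11], but neither is explicit. Some mobile defects have been solved. The closest to ours is the freely moving defect of Lobaskin, Evans and Mallick [12], who treated continuous-time partially asymmetric exclusion on a ring under one relation between the hopping rates.

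Here we solve the following model. The $j$th letter of the ancestor leaves $\xi_j$ consecutive copies in the descendant. The $\xi_j$ are independent, with

$$\mathbb P(\xi=0)=d,\qquad \mathbb P(\xi=k)=(1-d)(1-r)r^{k-1}\quad(k\ge1), \tag{3}$$

where $d,r\in(0,1)$. This is the law obtained when letters duplicate and are deleted at arbitrary constant rates for a fixed time [13]. Its mean is $m=(1-d)/(1-r)$.

Put $X_j=\xi_1+\dots+\xi_j$. Homologous letters match, so $\eta_{i,j}=1$ for $X_{j-1}<i\le X_j$. All other $\eta_{i,j}$ are independent chance matches with mean $p$. We study $L_n=L_{X_n,n}$.

We assume throughout that $p<m<1/p$. Outside this range, chance matches alone give the largest possible score per letter, $\min(1,m)$. The answers involve the root $q\in(0,1)$ of

$$\frac{(1-q)^2}{q}=\frac{(1-p)^2}{p}\cdot\frac{(1-d)(1-r)}{dr}. \tag{4}$$

We show that $L_n/n$ tends to

$$\gamma=A-B,\qquad A=\frac{(1-d)(1-pq)}{(1-q)^2},\qquad B=\frac{pq}{(1-r)(1-pq)}, \tag{5}$$

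which always exceeds $\gamma_0$. Theorem 1 gives the asymptotic generating function of $L_n$, including its prefactor. Theorem 2 shows that a point of the true alignment, far from the ends, lies on an optimal alignment with limiting probability $(1-q)^2$. Theorem 3 extends (5) to a family of models with substitutions.

Two-sided product measures have been used before as antishocks of conditioned exclusion processes [14] and in generating function identities for last passage percolation [15]. The new point is that such measures survive a blockage which moves independently of the particles according to (3).

## 2. Mapping to an exclusion process with a moving blockage

Extend each row of the matching matrix to all $i\in\mathbb Z$ by further chance matches. The rows seen from the true path, $\omega_j=(\xi_j,(\eta_{X_{j-1}+i,j})_{i\in\mathbb Z})$, are independent and identically distributed.

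A *profile* is a function $f:\mathbb Z\to\mathbb Z$ with increments in $\{0,1\}$. It is *normalized* if $f(0)=0$, and its normalization is $f-f(0)$. A row $\omega=(\xi,\eta)$ acts on profiles by

$$(T_\omega f)(i)=\max_{a\le \xi+i}\Big[f(a)+\max_{a<k\le \xi+i}\eta_k\Big], \tag{6}$$

where an empty inner maximum is $0$. This is one row of (1), followed by a shift of the origin by $\xi$. The map is monotone and commutes with adding constants. We write $T_j=T_{\omega_j}$.

The smallest normalized profile is the wedge $w(i)=\min(i,0)$. Put $H_n=T_n\cdots T_1w$. Starting a chain $k$ columns to the left of the origin costs $k$ and gains at most $k$. Hence $H_n(i)=L_{X_n+i,n}$ whenever $X_n+i\ge0$, and in particular $L_n=H_n(0)$.

Define the pairing $\langle f,g\rangle=\sup_i[f(i)+g(-i)]$, so that $\langle f,w\rangle=f(0)$. Let $\ell(a,c)$ be the length of the longest chain in rows $1,\dots,n$ and columns $a<i\le c$. Iterating (6) gives

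$$\langle T_n\cdots T_1f,g\rangle=\sup_{a\le c}\,[f(a)+\ell(a,c)+g(X_n-c)]. \tag{7}$$

The reflected row $\omega^*=(\xi,(\eta_{\xi+1-i})_i)$ has the same law as $\omega$. With $T_j^*=T_{\omega_j^*}$, the one-row case of (7) shows that

$$\langle T_jf,g\rangle=\langle f,T_j^*g\rangle. \tag{8}$$

We next describe (6) locally. Let $F$ be the new profile before the shift, and put

$$h_i=f(i)-f(i-1),\qquad h_i'=F(i)-F(i-1),\qquad c_i=F(i)-f(i).$$

We call $c_i\in\{0,1\}$ the carrier. By (1), cell $i$ maps $(h_i,c_{i-1})$ to $(h'_i,c_i)$ according to

$$(1,0)\mapsto(1,0),\quad(0,1)\mapsto(0,1),\quad(1,1)\mapsto(0,0),\quad(0,0)\mapsto(\eta_i,\eta_i). \tag{9}$$

At a match this reads $(h,c)\mapsto(1-c,1-h)$.

Regard $1-h$ and $c$ as occupation numbers. A mismatch lets a particle jump to an empty site on its left, and a match forbids the jump. Up to reflection, this is the backward sequential TASEP of [4], and $w$ is its step initial condition. Cell $(i,j)$ acts on bond $i-j$. The true matches therefore form a blockage whose position $X_j-j$ performs a random walk.

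The following property of chance matches is known [2,16]. Put

$$\beta(\alpha)=\frac{p(1-\alpha)}{p+(1-p)\alpha},\qquad\text{so that}\qquad \alpha\beta=p(1-\alpha)(1-\beta). \tag{10}$$

**Lemma 1.** *Let $0<\alpha<1$. Consider an interval of cells containing only chance matches, on which the $h_i$ are independent with mean $\alpha$. Suppose that the interval extends to $-\infty$, or that the carrier enters it as an independent variable with mean $\beta(\alpha)$. Then the $h_i'$ are independent with mean $\alpha$. If the interval has a right end, the outgoing carrier is independent of them and has mean $\beta(\alpha)$.*

*Proof.* By (10), rule (9) preserves the product law of $(h,c)$. Induction along the row settles the case of an entering carrier. A cell with $h_i=1$ sets $c_i=0$ whatever the incoming carrier, so we may let the left end tend to $-\infty$. ∎

## 3. Generating function for finite sequences with a random boundary

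Let $\tau=(1-p)/(1-pq)$. From (4) one checks that

$$1-\tau=p(1-q\tau),\qquad \frac{(1-\tau)(1-q\tau)}{q\tau^2}=\frac{(1-d)(1-r)}{dr}. \tag{11}$$

At fixed $p$ and $q$, the second equation makes $d$ a decreasing function of $r$, so $m$ increases with $r$. At $(r,d)=(q\tau,\tau)$ we have $m=p$, and at $(r,d)=(\tau,q\tau)$ we have $m=1/p$. Our assumption on $m$ thus means that $q\tau<r<\tau$.

Put $z_c=q\tau/r\in(q,1)$. For $z>z_c$ define

$$\alpha_-=\frac{1-r/\tau}{1-q/z},\qquad \alpha_+=\frac{z_c}{z}\,\alpha_-,\qquad \beta_\pm=\beta(\alpha_\pm). \tag{12}$$

Then $0<\alpha_+<\alpha_-<1$. Let $\mu=\mu_z$ be the law of the normalized profile whose increments $h_i$ are independent, with mean $\alpha_-$ for $i\le0$ and mean $\alpha_+$ for $i\ge1$.

**Proposition 2.** *Let $z>z_c$, and let $f\sim\mu_z$ be independent of the row $\omega$. For every bounded measurable $\Phi$,*

$$\mathbb E\Big[z^{T_\omega f(0)}\,\Phi\big(T_\omega f-T_\omega f(0)\big)\Big]=\Lambda(z)\int\Phi\,d\mu_z,\qquad \Lambda(z)=\frac{1+A(z-1)}{1+B(1-1/z)}. \tag{13}$$

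*Proof.* For the moment define $\Lambda$ by the third of the relations

$$\begin{aligned} r(1-\alpha_+)&=\tau(1-\alpha_-), & rz\alpha_+&=q\tau\alpha_-,\\ d(1-\beta_-)&=\tau\Lambda(1-\beta_+),\qquad & dz\beta_-&=q\tau\Lambda\beta_+ .\end{aligned} \tag{14}$$

The first two follow from (12). They show that the odds of $\alpha_+$ are $q/z$ times the odds of $\alpha_-$. By (10), the odds of $\beta_-$ are $q/z$ times those of $\beta_+$, which gives the fourth.

Write $[\alpha]=(1-\alpha,\alpha)$ for a Bernoulli law, and $[\alpha]_z=(1-\alpha,z\alpha)$ for its weighted version. By (10), (11) and (14),

$$[\alpha_-]-r[\alpha_+]_z=\kappa_1[1-\beta_-],\qquad \kappa_1=\frac{(1-q\tau)\alpha_-}{1-\beta_-}, \tag{15}$$

$$\Lambda[\beta_+]-d[\beta_-]_z=\kappa_2[1-\alpha_+],\qquad \kappa_2=\frac{d(1-\tau)(1-\beta_-)}{\tau\alpha_+}. \tag{16}$$

Indeed, the left sides equal $(1-q\tau)\,(p(1-\alpha_-),\alpha_-)$ and $\Lambda(1-q\tau)\,(p(1-\beta_+),\beta_+)$. The second equation in (11) gives

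$$\kappa_1\kappa_2=(1-d)(1-r)z.$$

We now compute the joint law of the sequence $(h'_\xi,h'_{\xi-1},\dots)$ and the carrier $c_\xi$, weighted by $z^{F(\xi)}$. Let $\lambda=[\alpha_-]^{\otimes\mathbb N}$. By Lemma 1, the pair $((h_0',h'_{-1},\dots),c_0)$ has law $\lambda\otimes[\beta_-]$.

If $\xi=0$, then $F(0)=c_0$. This case contributes $d\,\lambda\otimes[\beta_-]_z$.

If $\xi=k\ge1$, cells $1,\dots,k$ are matches. Hence $F(k)=1+h_1+\dots+h_{k-1}$, and

$$(h_k',\dots,h_2',h_1')=(h_{k-1},\dots,h_1,1-c_0),\qquad c_k=1-h_k .$$

These cases together contribute

$$(1-d)(1-r)z\,\Big(\sum_{k\ge1}(r[\alpha_+]_z)^{\otimes(k-1)}\otimes[1-\beta_-]\otimes\lambda\Big)\otimes[1-\alpha_+].$$

By (15),

$$\lambda=r[\alpha_+]_z\otimes\lambda+\kappa_1[1-\beta_-]\otimes\lambda,$$

and $r[\alpha_+]_z$ has mass $1-\kappa_1<1$. Iterating this identity shows that the sum over $k$ equals $\lambda/\kappa_1$. By (16), the total weighted law is therefore

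$$\lambda\otimes\big(d[\beta_-]_z+\kappa_2[1-\alpha_+]\big)=\Lambda\;\lambda\otimes[\beta_+].$$

The variables $(h_i,\eta_i)$ to the right of $\xi$ have not been used. Lemma 1 turns them into independent increments with mean $\alpha_+$. This proves the first equality in (13), and $\Phi=1$ shows that $\Lambda(1)=1$.

Finally, substituting $1-\beta(\alpha)=\alpha/(p+(1-p)\alpha)$ and (12) into (14) gives

$$\Lambda=\frac{dr}{q\tau^2}\cdot\frac{pz-q+(1-p)q\tau/r}{(1-r)(1-pq)+pq(1-1/z)}.$$

Thus $(1+B(1-1/z))\Lambda$ is affine in $z$. Its slope is $A$ by (11), and its value at $z=1$ is $1$. ∎

Put $F_n=T_n\cdots T_1f$ with $f\sim\mu_z$. Iterating (13) gives, for every finite $n$,

$$\mathbb E\,z^{F_n(0)}=\Lambda(z)^n. \tag{17}$$

Since $H_n\le F_n$, we also get $\mathbb P(L_n\ge k)\le z^{-k}\Lambda(z)^n$ for all $n$, $k$ and $z\ge1$.

At $z=1$, the measure $\mu_1$ is stationary as seen from the blockage. The law of $F_1(0)$ is continuous in $z$, and $0\le F_1(0)\le\xi_1+1$. So its mean at $z=1$ is $\Lambda'(1)=A-B=\gamma$. The two cases in the proof above give

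$$\gamma=d\beta_-+(1-d)\Big(1+\frac{r\alpha_+}{1-r}\Big)=m\alpha_-+\beta_-=m\alpha_++\beta_+\qquad(z=1). \tag{18}$$

The last two equalities follow from (15) and (16), where now $\kappa_1=1-r$ and $\kappa_2=1-d$.

The function $\varphi(\alpha)=m\alpha+\beta(\alpha)$ is strictly convex, with $\varphi(0)=1$, $\varphi(1)=m$ and minimum $\gamma_0$. By (18) it takes the value $\gamma$ at two distinct interior points. Hence

$$\gamma_0<\gamma<\min(1,m). \tag{19}$$

## 4. Thermodynamic limit

We now remove the random boundary.

**Theorem 1.** *Let $p<m<1/p$. There is $z_0\in(z_c,1)$ such that, for every real $z>z_0$,*

$$\lim_{n\to\infty}\frac{\mathbb E\,z^{L_n}}{\Lambda(z)^n}=C(z)=\frac{1-q}{1+q}\cdot\frac{z(z-q^2)}{(z-q)^2}. \tag{20}$$

*Moreover $L_n/n\to\gamma$ almost surely, and*

$$\mathbb E L_n=\gamma n-\frac{q(2+q)}{1-q^2}+o(1). \tag{21}$$

*The variable $(L_n-\gamma n)/\sqrt n$ converges in law, and with all moments, to a centred Gaussian of variance $\sigma^2=(A+B)(1-\gamma)>0$. For $\gamma<x<1$,*

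$$\lim_{n\to\infty} \frac1n\ln\mathbb P(L_n\ge xn)=\inf_{z\ge1}\,[\ln\Lambda(z)-x\ln z].$$

For the proof we place a random boundary at both ends of the alignment. We show that each changes the score by a tight amount with an explicit law, and that the two changes become independent.

### The ensemble with two boundaries

Fix $z>z_c$, and let $f,g\sim\mu$ be independent. Put $S(i)=f(i)+g(-i)$. Read outwards from $0$, the two halves of $S$ are independent copies of a lazy random walk. Its steps $+1$ and $-1$ have probabilities

$$a_\uparrow=\alpha_+(1-\alpha_-),\qquad a_\downarrow=\alpha_-(1-\alpha_+).$$

Since $a_\uparrow/a_\downarrow=q/z<1$, the gambler's ruin formula gives

$$\mathbb P(\langle f,g\rangle<k)=\big(1-(q/z)^k\big)^2,\qquad k\ge0. \tag{22}$$

Consequently

$$N:=\mathbb E\,z^{\langle f,g\rangle}=\frac{2(1-q/z)}{1-q}-\frac{1-q^2/z^2}{1-q^2/z}=\frac1{C(z)}. \tag{23}$$

Let $R(f,g)=\max\{|i|:S(i)\ge0\}$. Every maximizer of $S$ lies in $[-R,R]$, and $0\le\langle f,g\rangle\le R$. Chernoff's bound gives

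$$\mathbb P(S(i)\ge0)\le\rho^{|i|},\qquad \rho=1-\big(\sqrt{a_\downarrow}-\sqrt{a_\uparrow}\big)^2<1. \tag{24}$$

Thus $R$ has an exponential tail, uniformly for $z$ near $1$.

Now take $f,\omega_1,\dots,\omega_n,g$ independent, and put

$$F_j=T_j\cdots T_1f,\qquad G_j=T^*_{j+1}\cdots T_n^*g.$$

Let $f_j$ and $g_j$ be their normalizations. By (8), $W_n=\langle F_j,G_j\rangle$ does not depend on $j$. Let $\mathbb Q_n$ be the measure with density $z^{W_n}/(N\Lambda^n)$.

Apply Proposition 2 to the first $j$ rows and to the reflections of the last $n-k$ rows. This shows that $\mathbb Q_n$ is a probability measure, and that under it $(f_j,\omega_{j+1},\dots,\omega_k,g_k)$ has law $\mathbb Q_{k-j}$. These measures therefore extend to a stationary law $\mathbb Q$ for the sequence $(f_j,g_j,\omega_{j+1})_{j\ge0}$.

Let $\mathcal F_j=\sigma(f_0,\omega_1,\dots,\omega_j)$. Given $\mathcal F_j$, the variables $(\omega_{j+1},\dots,\omega_n,g_n)$ have density proportional to

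$$z^{\,G_j(0)+\langle f_j,g_j\rangle},\qquad G_j=T^*_{j+1}\cdots T^*_ng_n, \tag{25}$$

relative to their original product law. This conditional law depends only on $f_j$. In particular, $g_j$ has conditional law proportional to $z^{\langle f_j,g\rangle}\mu(dg)$.

Put

$$M_j=\langle f_j,g_j\rangle,\qquad R_j=R(f_j,g_j),\qquad D_j=F_j(0)-H_j(0)\ge0.$$

Since $\langle H_n,g_n\rangle=\langle w,G_0\rangle=G_0(0)$, we have for every $n$

$$M_0=\langle F_n,g_n\rangle-\langle H_n,g_n\rangle. \tag{26}$$

Let $(a,c)$ attain the supremum (7) for $W_n$. Then $a$ maximizes $f_0(i)+g_0(-i)$, and $c-X_n$ maximizes $f_n(i)+g_n(-i)$. Write $x^\pm$ for positive and negative parts. We have

$$f_0(a)\le a^+,\qquad \ell(a,c)\le L_n+a^-+(c-X_n)^+,\qquad g_n(X_n-c)\le(c-X_n)^-.$$

Adding these bounds gives

$$0\le W_n-L_n=D_n+M_n\le R_0+R_n. \tag{27}$$

In particular, the $D_n$ are tight. The definition of $\mathbb Q$ gives the exact representation

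$$\Lambda^{-n}\,\mathbb E\,z^{L_n}=N\,\mathbb E_{\mathbb Q}\,z^{-D_n-M_n}. \tag{28}$$

### Loss of memory

For integers $J\ge K\ge1$, let $\mathcal B_j$ be the event that rows $j+1,\dots,j+K$ have $\xi=1$ and contain no chance matches in the columns $X_j-J<i\le X_j+J$. This is a perfectly conserved stretch with clean surroundings.

By (25), $\mathbb Q(\mathcal B_j\mid\mathcal F_j)$ is a fixed, strictly positive function of $f_j$. The law of $f_j$ does not depend on $j$. So, for fixed $K$ and $J$, and uniformly in $j$ and $\mathcal A\in\mathcal F_j$,

$$\mathbb Q(\mathcal A\cap\mathcal B_j)\to0\quad\text{implies}\quad\mathbb Q(\mathcal A)\to0. \tag{29}$$

**Lemma 3.** *Let $0<\varepsilon<1/2$ and $D\ge0$. There are $K$, $J$, a set $\mathcal U$ with $\mathbb Q(f_j\in\mathcal U)\ge1-\varepsilon$, and sets $\mathcal G_f$ with $\mu(\mathcal G_f)\ge1-\varepsilon$ for $f\in\mathcal U$, such that the following hold on $\{f_j\in\mathcal U\}\cap\mathcal B_j$.*

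*(i) $\mathbb Q(g_{j+K}\in\mathcal G_{f_j}\mid\mathcal F_{j+K})\ge1-\varepsilon$.*

*(ii) If $u\le f_j+D$ is a normalized profile and $u'=T_{j+K}\cdots T_{j+1}u$, then $\langle u',g\rangle=u'(0)=K$ for all $g\in\mathcal G_{f_j}$.*

*Proof.* Take $j=0$ and $f=f_0$. For a normalized profile $g$ let $V=\max(V_1,V_2)$, where

$$V_1=\sup_c\,[f(c)+g(K-c)]-K,\qquad V_2=K+\sup_{|c|>J}[f(c)+g(-c)].$$

We claim that on $\mathcal B_0$,

$$K\le u'(0)\le\langle u',g\rangle\le K+(V+D)^+. \tag{30}$$

The first inequality comes from the $K$ true matches, and the second is immediate. For the third, consider a term $u(a)+\ell(a,c)+g(K-c)$ of (7).

- If $-J\le a\le c\le J$ and $\ell(a,c)>0$, then $\ell(a,c)=K-a^+-(K-c)^+$. The term is at most $K$.
- If $\ell(a,c)=0$, the term is at most $u(c)+g(K-c)\le K+V_1+D$.
- If $a<-J$ or $c>J$, let $b$ be that endpoint. The term is at most $u(b)+K+g(K-b)\le K+V_2+D$.

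This proves (30). Set $\mathcal G_f=\{g:V\le-D\}$. Then (ii) holds.

Next put $\bar z=\max(1,z)$ and

$$e(f)=\int \bar z^{\,V^+}\,\mathbf 1\{V>-D\}\,\mu(dg).$$

Under $\mu\otimes\mu$ we have $V_2\le K+\langle f,g\rangle$, and $V_2\to-\infty$ almost surely as $J\to\infty$. Also $V_1\le\langle f,g\rangle$. For $\alpha_+<\alpha<\alpha_-$, both $f(c)-\alpha c$ and $g(c)-\alpha c$ are almost surely bounded above on $\mathbb Z$. Hence $V_1\le(\alpha-1)K+O(1)\to-\infty$ as $K\to\infty$.

By (23) and dominated convergence, $\int e\,d\mu\to0$ when first $J\to\infty$ and then $K\to\infty$. The $\mathbb Q$-law of $f_0$ is absolutely continuous with respect to $\mu$. We can therefore choose $K$ and $J$ so that $\mathcal U=\{e\le\varepsilon\}$ has $\mathbb Q$-probability at least $1-\varepsilon$. For $f\in\mathcal U$ we have $\mu(\mathcal G_f)\ge1-\varepsilon$.

Finally, (30) with $u=f$ and $D=0$ gives $0\le\langle f_K,g\rangle\le V^+$. So the weight $z^{\langle f_K,g\rangle}$ equals $1$ on $\mathcal G_f$, and its integral over the complement is at most $\varepsilon$. This proves (i). ∎

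**Lemma 4.** *$\mathbb Q(D_n=M_0)\to1$ as $n\to\infty$.*

*Proof.* Let $\nu_j$ be the conditional law of the integer $M_0$ given $\mathcal F_j$. By martingale convergence and Scheffé's lemma, $\nu_j$ converges almost surely in total variation.

Fix $\varepsilon$. Choose $D$ with $\mathbb Q(D_j>D)\le\varepsilon$ for all $j$, and apply Lemma 3. The event $\mathcal A_j=\{D_j\le D,\ f_j\in\mathcal U\}$ has probability at least $1-2\varepsilon$.

On $\mathcal A_j\cap\mathcal B_j$, part (ii) applies to both $f_j$ and $H_j-H_j(0)$. If also $g_{j+K}\in\mathcal G_{f_j}$, then (26) at time $j+K$ gives

$$M_0=(F_j(0)+K)-(H_j(0)+K)=D_j .$$

By part (i), $\nu_{j+K}(\{D_j\})\ge1-\varepsilon$ on $\mathcal A_j\cap\mathcal B_j$.

Let $\mathcal A'_j=\mathcal A_j\cap\{\nu_j(\{D_j\})<1-2\varepsilon\}$. Since $\nu_{j+K}-\nu_j\to0$, we have $\mathbb Q(\mathcal A_j'\cap\mathcal B_j)\to0$. By (29), $\mathbb Q(\mathcal A'_j)\to0$. Hence $\liminf_j\mathbb Q(M_0=D_j)\ge(1-2\varepsilon)^2$. ∎

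**Lemma 5.** *Under $\mathbb Q$, the variables $M_0$ and $M_n$ are asymptotically independent.*

*Proof.* Fix an integer $k$, and write $\mathbb Q(M_n=k\mid\mathcal F_j)=\psi_{n-j}(f_j)$ for $j\le n$. By stationarity and Jensen's inequality, $s_n=\mathbb E_{\mathbb Q}\psi_n(f_0)^2$ is nonincreasing. For fixed $K$ it follows that

$$\mathbb E_{\mathbb Q}\big(\psi_{n-K}(f_K)-\psi_n(f_0)\big)^2=s_{n-K}-s_n\to0. \tag{31}$$

Apply Lemma 3 with $D=0$. Restart from the wedge at time $K$, putting

$$H'=T_n\cdots T_{K+1}w,\qquad M_n'=\langle H',g_n\rangle-H'(0).$$

Lemma 4 and (26), shifted by $K$, give $\mathbb Q(M'_n=M_n)\to1$. The variable $M_n'$ is a function of $(\omega_{K+1},\dots,\omega_n,g_n)$.

We compare two laws for these variables. The first is their conditional law (25) given $\mathcal F_K$. The second, $\mathbb Q^\circ$, has density proportional to $z^{G_K(0)}$. It does not depend on $\mathcal F_K$, and under it $g_K\sim\mu$.

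On $\{f_0\in\mathcal U\}\cap\mathcal B_0$, both laws give probability at least $1-\varepsilon$ to $\{g_K\in\mathcal G_{f_0}\}$. On that event $\langle f_K,g_K\rangle=0$, so their densities are proportional there. Their total variation distance is thus at most $\varepsilon$.

Put $\pi_n=\mathbb Q^\circ(M_n'=k)$. Using (31), we obtain

$$\mathbb Q\big(\{f_0\in\mathcal U,\ |\psi_n(f_0)-\pi_n|>2\varepsilon\}\cap\mathcal B_0\big)\to0.$$

By (29) we may drop $\mathcal B_0$. As $\varepsilon$ is arbitrary, the variance of $\psi_n(f_0)$ tends to zero. Hence $\mathbb Q(M_n=k\mid\mathcal F_j)\to\mathbb Q(M_0=k)$ in $L^1$ for each fixed $j$. By Lemma 4, $M_0$ equals the $\mathcal F_j$-measurable variable $D_j$ with probability close to one when $j$ is large. The claim follows. ∎

### Proof of Theorem 1

By Lemmas 4 and 5, $(D_n,M_n)$ converges in law to two independent copies of $M_0$. For $z\ge1$ the integrand in (28) is bounded.

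For $z$ near $1$, the $\mathbb Q$-density of $(f_0,g_0)$ is at most $\bar z^{R_0}/N$. By (24), there is $\delta>0$ such that $\mathbb E_{\mathbb Q}e^{\delta R_0}$ is bounded for $z$ in a neighbourhood of $1$. Shrink the neighbourhood so that $4|\ln z|\le\delta$. Then (27) and the Cauchy–Schwarz inequality bound the integrand in $L^2$, uniformly in $n$.

We may therefore pass to the limit for all $z$ above some $z_0<1$. Since $\mathbb E_{\mathbb Q}z^{-M_0}=1/N$, the right side of (28) tends to $N\cdot N^{-2}=C(z)$. This proves (20).

At $z=1$ the rows have their original law under $\mathbb Q$, and $\mathbb E F_n(0)=\gamma n$. Hence $\gamma n-\mathbb EL_n=\mathbb ED_n\to\mathbb EM_0$. By (22),

$$\mathbb EM_0=\sum_{k\ge1}(2q^k-q^{2k})=\frac{q(2+q)}{1-q^2},$$

which is (21).

The uniform exponential moment also shows that (28) tends to $1$ as $z\to1$, uniformly in $n$. From (13),

$$\ln\Lambda(e^s)=\gamma s+\tfrac12\big[A(1-A)+B(1+B)\big]s^2+O(s^3).$$

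The bracket equals $\sigma^2$, which is positive by (19). Taking $z=e^{s/\sqrt n}$ proves convergence of the moment generating function of $(L_n-\gamma n)/\sqrt n$ to $e^{\sigma^2s^2/2}$.

The strong law follows from (20), Chernoff's bound and the Borel–Cantelli lemma. The large deviation formula follows from the Gärtner–Ellis theorem, because $z\Lambda'(z)/\Lambda(z)$ runs continuously from $\gamma$ to $1$ on $[1,\infty)$. ∎

## 5. Fidelity of the optimal alignment

In the rest of the paper $z=1$. Cut the ancestor after letter $j$ and the descendant after letter $X_j+i$, and align the two prefixes and the two suffixes separately. Let $\Delta_{j,n}(i)\ge0$ be the amount by which the total score falls short of $L_n$. The cut is *optimal* if $\Delta_{j,n}(i)=0$, which means that an optimal alignment passes through it. The *true* cut is $i=0$. The probability that the true cut is optimal is our version of the path overlap used as fidelity in [5].

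**Theorem 2.** *Let $p<m<1/p$, and let $j$ and $n-j$ tend to infinity. Then $\Delta_{j,n}$ converges in finite-dimensional distributions to $\max S-S$, where $S$ is the two-sided walk of Section 4 at $z=1$. The set of optimal cuts converges in law to the set of maximizers of $S$. In particular,*

$$\mathbb P(\Delta_{j,n}(0)<k)\to(1-q^k)^2,\qquad k\ge1.$$

*The true cut is optimal with limiting probability $(1-q)^2$. It is the only optimal cut in its row with limiting probability $(\alpha_--\alpha_+)^2$.*

*Proof.* We first show that, for each fixed $i$,

$$\mathbb P\big(H_n(i)-H_n(0)=f_n(i)\big)\to1. \tag{32}$$

At $z=1$, the profile $g_n$ is independent of $\mathcal F_n$. For $J>|i|$, let $\mathcal E$ be the event that $c\mapsto g_n(-c)$ is constant on $[-J,i]$ and has slope $-1$ on $[i,J]$. Its probability is positive and does not depend on $n$. On $\mathcal E$, for every profile $u$, the maximum of $u(c)+g_n(-c)$ over $|c|\le J$ is attained at $c=i$.

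Condition on $\mathcal E$. The values of $f_n(c)+g_n(-c)$ at $c=J$ and $c=-J$ are at most $f_n(J)-J+|i|$ and $f_n(-J)+|i|$. Beyond these points the sum is a random walk with negative drift. Its supremum over $|c|>J$ therefore tends to $-\infty$ in probability as $J\to\infty$, uniformly in $n$.

Recall that $H_n\le F_n$ and that $D_n$ is tight. For large $J$, both pairings in (26) are thus attained at $i$ with conditional probability at least $1-\varepsilon$. In that case $M_0=F_n(i)-H_n(i)$. By Lemma 4, $M_0=D_n$ with conditional probability tending to one. The event $\{F_n(i)-H_n(i)=D_n\}$ is independent of $\mathcal E$, so (32) follows.

Now put $H^*=T^*_{j+1}\cdots T^*_nw$. This profile is independent of $H_j$ and has the law of $H_{n-j}$. By (8),

$$\Delta_{j,n}(i)=\langle H_j,H^*\rangle-H_j(i)-H^*(-i).$$

By (32), the normalizations of $H_j$ and $H^*$ can be coupled with independent profiles $f,g\sim\mu_1$ so that they agree on any fixed interval with probability tending to one. On all of $\mathbb Z$ they are bounded above by $f$ and $g$ plus tight constants. Since $S(i)\to-\infty$ as $|i|\to\infty$, both convergence statements follow.

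The law of the deficit is (22). Each half of $S$ stays strictly negative with probability $a_\downarrow(1-q)=a_\downarrow-a_\uparrow=\alpha_--\alpha_+$, which gives the last assertion. ∎

In particle language, (32) says that the TASEP started from the step and seen from the blockage converges to the product measure $\mu_1$.

As an illustration, let duplications and deletions both occur at rate one for a time $t$. Then $r=d=t/(1+t)$ and $m=1$. Equations (14) give $\beta_\pm=\alpha_\mp$, and (4) and (18) become

$$\frac{1-q}{\sqrt q}=\frac{1-p}{t\sqrt p},\qquad \gamma=\frac{\sqrt p}{\sqrt p+\sqrt q}+\frac{\sqrt{pq}}{1+\sqrt{pq}} .$$

For four letters ($p=1/4$) and $t=1$ we find $q=1/4$ and

$$\mathbb EL_n=\tfrac7{10}n-\tfrac35+o(1),\qquad \sigma^2=\tfrac{29}{100},$$

with fidelity $9/16$. Unrelated sequences have $\gamma_0=2/3$. As $t\to\infty$, the excess score and the fidelity both decay as inverse squares:

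$$\gamma-\gamma_0\sim\frac{(1-\sqrt p)^3}{4\sqrt p\,(1+\sqrt p)}\,\frac1{t^2},\qquad (1-q)^2\sim\frac{(1-p)^2}{p}\,\frac1{t^2}.$$

## 6. Substitutions and insertions

Let $r+d\le1$. Consider a path $v_0=(0,0),v_1,\dots$ with independent steps $(1,0)$, $(0,1)$ and $(1,1)$, of probabilities $r$, $d$ and $1-r-d$. According to the type of step that enters it, cell $v_k$ is independently a match with probability $\theta_1$, $\theta_2$ or $\theta_3$. All other cells are chance matches.

The choice $(\theta_1,\theta_2,\theta_3)=(1,p,1)$ reproduces the rows of (3). A value $\theta_3<1$ describes substitutions. Values of $\theta_1$ and $\theta_2$ between $p$ and $1$ describe mixtures of random insertions and duplications in either sequence.

**Theorem 3.** *Suppose that $r+d\le1$, that $p<m<1/p$, and that*

$$q(1-p)(\theta_1+\theta_2-1-p)=(p-q)(1-\theta_3). \tag{33}$$

*Then $L_{v_k}/k\to(1-r)\gamma$ almost surely. The score per row is therefore again given by (5).*

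*Proof.* The *front* through a vertex $v=(i,j)$ consists of row $j$ to the left of $v$, the vertical edge below $v$, and row $j-1$ to the right. Prescribe $F$ on the front through $v_0$, with $F(v_0)=0$ and independent increments of means $\alpha_-$, $\beta_+$ and $\alpha_+$ on these three parts. Extend $F$ by (1), that is, by maximizing the value at a vertex of this front plus the length of a chain starting there.

We claim that the increments on the front through each $v_k$ have the same law. Update all cells between two successive fronts except the new path cell. By Lemma 1, the input $(h,c)$ of that cell has law

$$[\alpha_+]\otimes[\beta_+],\qquad[\alpha_-]\otimes[\beta_-],\qquad[\alpha_+]\otimes[\beta_-]$$

for the three types of step. In each case the other increments are independent of this input and already have the required law. So it suffices that the averaged output has law $[\alpha_-]\otimes[\beta_+]$.

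By (11),

$$s:=\frac{(1-r-d)\,q\tau^2}{rd}=1-\tau-q\tau.$$

By (9) and (14), each of the outputs $(1,0)$ and $(0,1)$ has $\tau+q\tau+s=1$ times its required probability. The output $(1,1)$ has probability

$$(1-\alpha_-)(1-\beta_+)\,[\tau\theta_1+\tau\theta_2+s\theta_3/q].$$

The required value is $\alpha_-\beta_+=(p/q)(1-\alpha_-)(1-\beta_+)$. Equality is equivalent to (33), which proves the claim.

The mean of $F(v_{k+1})-F(v_k)$ depends on the $\theta$'s only through this last probability. Evaluating it at $(1,p,1)$ and using (16) and (18), we get

$$\mathbb EF(v_k)=k\,[r(1-\beta_+)+d\beta_-+1-r-d]=k(1-r)\gamma. \tag{34}$$

The scores between path vertices form a stationary superadditive array, and they are independent over disjoint stretches of the path. By Kingman's theorem, $L_{v_k}/k$ tends almost surely and in mean to a constant $\gamma'$. Since $L_{v_k}\le F(v_k)$, we have $\gamma'\le(1-r)\gamma$.

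For the reverse inequality fix $\alpha\in(\alpha_+,\alpha_-)$, so that $\varphi(\alpha)<\gamma$. Replace the path cells by independent chance matches. Let $F^\circ$ solve (1) in this environment, starting from $F^\circ(v_0)=0$ and independent increments of means $\alpha$, $\beta(\alpha)$ and $\alpha$ on the initial front. By the law of large numbers, $F\le F^\circ+Z$ on that front for an almost surely finite $Z$.

By Lemma 1 and induction on the rows, the increments of $F^\circ$ along each row are independent with mean $\alpha$, and those along column $0$ are independent with mean $\beta(\alpha)$. The path is independent of $F^\circ$. Hoeffding's inequality and the Borel–Cantelli lemma then give $F^\circ(v_k)/k\to(1-r)\varphi(\alpha)$ almost surely.

Split an optimal chain for $F(v_k)$ at its first path cell $v_l$, taking $l=k$ if it has none. The part before that cell, with its boundary value, contributes at most $F^\circ(v_l)+Z$. By superadditivity, the part after it contributes at most $L_{v_k}-L_{v_l}$. Thus

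$$F(v_k)\le Z+1+L_{v_k}+\max_{l\le k}\,[F^\circ(v_l)-L_{v_l}].$$

It follows that $\limsup_k F(v_k)/k\le\max(\gamma',(1-r)\varphi(\alpha))$ almost surely. Since $0\le F(v_k)/k\le1$, equation (34) and $\varphi(\alpha)<\gamma$ force $\gamma'\ge(1-r)\gamma$. ∎

## 7. Conclusions

The BM model remains solvable when one sequence descends from the other by duplications and deletions. Throughout the range $p<m<1/p$, the optimal alignment is bound to the true one, the score per letter exceeds that of unrelated sequences, and the Tracy–Widom fluctuations give way to Gaussian ones. The single number $q$ of (4) determines the fidelity, the prefactor of the generating function and the finite-size correction to the mean.

Several questions remain. The finite-$n$ formula (17) needs a random boundary. For the ordinary boundary our formula is asymptotic, and it does not cover the far lower tail. Substitutions are treated only on the surface (33), which excludes the model with purely random insertions, $\theta_1=\theta_2=p$. For that model, monotonicity shows only that $\gamma$ is an upper bound on the score per row. Finally, as in [1–4], the correlations between chance matches that arise from an actual alphabet are not included.
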